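# A Short Proof of a Corrected Descent Theorem for Second-Order Needle Variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mamakoukas, MacIver and Murphey state that one constant control action can lower the cost of any nonstationary trajectory of a control-affine system, provided the control vectors $h_i$ and the Lie brackets $[h_i,h_j]$, $[g,h_i]$ span the state space. This paper shows that the statement is false, and gives a short proof of a corrected version under the same smoothness assumptions. Two consecutive constant actions lower the cost if the $h_i$ and $[h_i,h_j]$ span. The drift brackets $[g,h_i]$ may be counted as well if the $h_i$ are time-invariant and, along the trajectory, orthogonal to the gradient of the running cost. The proof uses one exact identity and one linearization. A differential drive shows that the second action cannot be omitted, and a double integrator shows that the condition on the running cost cannot be omitted.

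## I. Introduction

An underactuated system can reach states at which no brief control action improves the objective to first order. A cart parked beside its target is the standard example. For feedback design, one would like to know that Lie bracket controllability still supplies an improving action there.

Mamakoukas, MacIver and Murphey state such a guarantee as Theorem 1 of [1], and again in the journal version [2]. For dynamics $\dot x=g+\sum_i h_iu_i$ and a cost $J$, it can be phrased as follows.

> **Original claim.** Suppose that $D_xJ\neq0$ for the default trajectory and that the vectors $h_i$, $[h_i,h_j]$, $[g,h_i]$ span $\mathbb R^N$. Then $J$ can be lowered by replacing the default control, on some time interval, with one constant vector $u\in\mathbb R^M$.

Here $D_xJ$ is the derivative taken without regard to the dynamics. Both this convention and the constancy of $u$ are explicit in [2, Sec. 3].

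**The original claim is false, so it cannot be proved at its stated strength.** We give two counterexamples and prove a version that repairs the two defects they reveal.

### A. Needle Variations and Singular Controls

The correction rests on the classical condition of Goh [3]: along an optimal trajectory with unconstrained controls, the adjoint is orthogonal to every $[h_i,h_j]$. More general forms are proved in [4]–[6]. Second-order analysis of needle variations goes back at least to Jacobson [7], who argues by dynamic programming, and to Gabasov and Kirillova [8], whose school also uses packets of several needles.

Our starting point is an exact formula for the change in cost, written with the cost-to-go of the default control. This formula is also known, and has recently been developed in [9], [10]. A failure of quadratic costs on nonholonomic vehicles, related to our first counterexample, is known in model predictive control [11].

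### B. Paper Contribution and Structure

The contributions are the counterexamples, the corrected statement, and its short proof. No novelty is claimed for the Goh condition or the increment formula, but both are proved here. The only outside result used, beyond calculus, is the differentiable dependence of solutions of differential equations on initial data.

Section II proves the corrected theorem. Section III records the resulting actions and compares the proof with earlier ones. Section IV shows why the corrections are needed.

## II. Needle Variation Controls and Lie Brackets

### A. Exact Change of the Cost

Consider a state $x\in\mathbb R^N$ with $x(t_0)$ fixed, a control $u\in\mathbb R^M$, and

$$\dot x=g(t,x)+h(t,x)u,\qquad J(u)=\int_{t_0}^{t_f}l(x(t))\,dt+m(x(t_f)).$$

The columns of $h$ are $h_1,\dots,h_M$. The symbol $D$ denotes differentiation in the state, and $[X,Y]=DY\,X-DX\,Y$.

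**Assumption 1.** The maps $g$, $h$ and their first two state derivatives are continuous in $(t,x)$.

**Assumption 2.** The running cost $l$ is $C^2$, and the terminal cost $m$ is twice differentiable.

**Assumption 3.** The default control $v$ is continuous, and its trajectory $x(\cdot)$ exists on $[t_0,t_f]$.

These assumptions hold throughout. The global bounds imposed in [1] are not needed. Write $f_1=g+hv$, and define the adjoint along $x(\cdot)$ by

$$\dot\rho=-Dl^T-Df_1^T\rho,\qquad \rho(t_f)=Dm(x(t_f))^T. \tag{1}$$

**Definition 1.** The default trajectory is *stationary* if $Dl(x(t))=0$ for all $t$ and $Dm(x(t_f))=0$.

The hypothesis of [1], namely $D_xJ=\int Dl\,dt+Dm\neq0$, implies that the trajectory is nonstationary.

**Definition 2.** For $\tau\in(t_0,t_f)$ and $a,b\in\mathbb R^M$, the *two-step needle* of duration $\lambda$ is

$$u_\lambda(t)=\begin{cases}v(\tau)+a,&\tau-\lambda/2\le t<\tau,\\ v(\tau)+b,&\tau\le t<\tau+\lambda/2,\\ v(t),&\text{otherwise.}\end{cases}$$

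It *descends* if $J(u_\lambda)<J(v)$ for all sufficiently small $\lambda>0$. The case $a=b$ is the *single needle* of [1].

Let $\Phi(s;t,z)$ be the solution of the default dynamics that passes through $z$ at time $t$. For $(t,z)$ in a tube around the default trajectory, $\Phi$ exists for $s\in[t_0,t_f]$, is $C^1$ in $(s,t,z)$, and has jointly continuous second derivatives in $z$ [12, Ch. V]. On this tube define

$$V(t,z)=\int_t^{t_f}l(\Phi(s;t,z))\,ds+m(\Phi(t_f;t,z)),\qquad \varphi=(DV\,h)^T .$$

Thus $V$ is the cost of continuing with the default control. It is $C^1$, and

$$DV(t,z)=\int_t^{t_f}Dl(\Phi)\,D\Phi\,ds+\big(Dm(\Phi)\,D\Phi\big)\big|_{s=t_f}. \tag{2}$$

At $z=x(t)$ this is the variation-of-constants formula for (1). Hence $DV(t,x(t))=\rho^T$ and $\varphi(t,x(t))=h^T\rho$. Formula (2) also shows that $V$ is twice differentiable in $z$, that $D\varphi(t,x(t))$ is continuous in $t$, and that

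$$\varphi(t,x(t)+\eta)=h^T\rho+D\varphi(t,x(t))\,\eta+o(|\eta|)\quad\text{uniformly in }t. \tag{3}$$

Continuity of $D^2m$ is not required here, because for every $t$ the map $Dm$ is expanded at the same point $x(t_f)$.

**Proposition 1.** *If $u$ is piecewise continuous and its trajectory $y$ stays in the tube, then*

$$J(u)-J(v)=\int_{t_0}^{t_f}(u-v)^T\varphi(t,y(t))\,dt. \tag{4}$$

*Proof.* Along any default solution, $V$ has time derivative $-l$. Hence $\partial_tV+DV\,f_1+l=0$, and

$$\frac{d}{dt}V(t,y)+l(y)=DV(t,y)\,h(t,y)\,(u-v).$$

Integrate, using $V(t_f,\cdot)=m$ and $V(t_0,x(t_0))=J(v)$. ∎

### B. Dependence of Two-Step Needles on Lie Brackets

**Proposition 2.** *With all coefficients evaluated at $(\tau,x(\tau))$,*

$$J(u_\lambda)-J(v)=\frac\lambda2\,\rho^Th\,(a+b)+o(\lambda). \tag{5}$$

*If $\rho^Th=0$ on all of $[t_0,t_f]$, then, with $A=D\varphi\;h$,*

$$J(u_\lambda)-J(v)=\frac{\lambda^2}{8}\Big((a+b)^TA(a+b)+\sum_{i,j}a_ib_j\,\rho^T[h_i,h_j]\Big)+o(\lambda^2). \tag{6}$$

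*Proof.* On the window $|t-\tau|\le\lambda/2$, both $x$ and the perturbed trajectory $y$ are within $O(\lambda)$ of $x(\tau)$. Afterwards $y$ follows the default flow, so it stays in the tube for small $\lambda$. Only the window contributes to (4).

Let $w(t)$ equal $a$ on the first half of the window and $b$ on the second. On the window, $u_\lambda-v=w+o(1)$ and $\varphi(t,y)=\varphi(\tau,x(\tau))+o(1)$ uniformly. So (4) gives (5).

Now let $W(t)=\int_{\tau-\lambda/2}^t w$. The two trajectories agree at the start of the window, and on it

$$\dot y-\dot x=f_1(t,y)-f_1(t,x)+h(t,y)(u_\lambda-v)=h(\tau,x(\tau))\,w+o(1).$$

Therefore $y-x=h(\tau,x(\tau))W+o(\lambda)$. If $\rho^Th\equiv0$, then (3) gives $\varphi(t,y)=AW+o(\lambda)$. Up to $o(\lambda^2)$, the integral in (4) is thus

$$\int w^TAW\,dt=\frac{\lambda^2}{8}\big(a^TAa+2b^TAa+b^TAb\big)=\frac{\lambda^2}{8}\big((a+b)^TA(a+b)+b^T(A-A^T)a\big).$$

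Finally, $A_{ij}=h_i^TD^2V\,h_j+\rho^TDh_i\,h_j$. The Hessian $D^2V$ is symmetric, so $A_{ji}-A_{ij}=\rho^T[h_i,h_j]$. This gives (6). ∎

### C. Existence of Descending Controls

**Theorem 1.** *Let Assumptions 1–3 hold, and let the default trajectory be nonstationary. Suppose that one of the following holds along it:*

*(a) The vectors $h_i$ and $[h_i,h_j]$ span $\mathbb R^N$.*

*(b) The vectors $h_i$, $[h_i,h_j]$ and $[g,h_i]$ span $\mathbb R^N$, the map $h$ has no explicit time dependence, and $Dl\,h=0$.*

*Then some two-step needle descends, and $a,b$ can be taken arbitrarily small.*

*Proof.* Suppose that $\rho^Th\ne0$ at some time. By continuity this occurs at an interior time $\tau$. By (5), the needle $a=b=-h^T\rho$ descends.

Suppose next that $\rho^Th\equiv0$, but that $\beta=\rho^T[h_i,h_j]\neq0$ for some $i,j$ at some time $\tau$, which again may be taken interior. With $e_i$ the standard basis vectors, choose

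$$a=e_i,\qquad b=-e_i+s\,e_j .$$

The expression in parentheses in (6) equals $s^2A_{jj}+s\beta$. It is negative for small $s$ of sign opposite to $\beta$, so this needle descends. In both cases, multiplying $a$ and $b$ by the same positive number preserves descent.

It remains to exclude the case in which all $\rho^Th_i$ and $\rho^T[h_i,h_j]$ vanish identically. Under (a), this forces $\rho\equiv0$. Under (b), differentiation with (1) gives

$$0=\frac d{dt}(\rho^Th_i)=\rho^T[g,h_i]+\sum_jv_j\,\rho^T[h_j,h_i]-Dl\,h_i. \tag{7}$$

Hence $\rho^T[g,h_i]\equiv0$, and again $\rho\equiv0$. But by (1), $\rho\equiv0$ makes the trajectory stationary, a contradiction. ∎

Condition (a) allows any drift and any cost, and it coincides with the original span hypothesis when $g=0$. For time-invariant $h$, condition (b) coincides with the original span hypothesis when the cost is purely terminal.

If, in addition to (a) or (b), every $[h_i,h_j]$ lies in the span of the control vectors, the second case of the proof cannot occur. A single needle then descends, as originally claimed. This applies, for instance, when $M=1$ or $h$ is constant.

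## III. Control Synthesis

### A. Analytical Form of the Actions

The proof gives the actions in closed form.

1. If $h^T\rho\neq0$ at some interior time $\tau$, take $a=b=-h^T\rho$.
2. Otherwise, find $\tau,i,j$ with $\beta=\rho^T[h_i,h_j]\ne0$. Take $a=e_i$ and $b=-e_i+se_j$ with $s=-\beta/(1+|A_{jj}|)$. Then $s^2A_{jj}+s\beta\le-s^2<0$.
3. Halve $\lambda$ until the cost decreases.

Even without (a) or (b), the proof identifies when no action is found. For time-invariant $h$, equation (7) shows that Steps 1 and 2 both fail exactly when

$$\rho^Th_i=0,\qquad \rho^T[h_i,h_j]=0,\qquad \rho^T[g,h_i]=Dl\,h_i \tag{8}$$

for all $i,j$ and all times. The original span hypothesis makes the solution $\rho$ of (8) unique at each time. That solution is nonzero whenever $Dl\,h\neq0$.

### B. Comparison to Alternative Proofs

The argument of [1], [2] derives a mode insertion Hessian, using a differential equation for a matrix adjoint. It then asserts, in Proposition 5, that this Hessian can be made negative when $\rho^Th\equiv0$. That is the step that fails, for two reasons:

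- For a single needle, the bracket term in (6) is zero. Only the symmetric part of $A$ remains, and it may be positive definite.
- The term $\rho^T[g,h_i]-Dl\,h_i$, through which the drift is meant to help, vanishes by (7) when $v=0$ and $h$ is time-invariant.

Theorem 1 is close to what known proofs of the Goh condition yield. The approach of [3], [5] forms the second variation and transforms its variables. The proof in [6] uses an eight-piece variation, an expansion of the flow as a product of exponentials, and set separation. These methods also handle constraints, which are absent here.

In the present proof, the integrand of (4) is the product of $u-v$ and a function that vanishes on a singular trajectory. A first-order estimate of the state therefore gives the cost to second order. No second-order expansion of the state, commutator formula for flows, or matrix adjoint equation is needed.

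## IV. Counterexamples

In this section $t_0=0$ and $t_f=T>0$.

### A. Differential Drive: One Action Is Not Enough

We use the vehicle and cost weights of [1, Sec. IV-A]. After an invertible linear change of inputs, the controls are the speed $\sigma$ and the turning rate $\omega$:

$$\dot x_1=\sigma\cos\theta,\qquad \dot x_2=\sigma\sin\theta,\qquad \dot\theta=\omega .$$

The vectors $h_1=(\cos\theta,\sin\theta,0)$, $h_2=(0,0,1)$ and $[h_1,h_2]=(\sin\theta,-\cos\theta,0)$ span $\mathbb R^3$ everywhere. With the target at the origin, the weights $Q=\mathrm{diag}(10,10,1000)$ and $P_1=0$ give

$$l=5(x_1^2+x_2^2+100\,\theta^2),\qquad m=0.$$

Let $v=0$, and start at $(0,d,0)$ with $0<|d|\le20$. Then $D_xJ=(0,10dT,0)\ne0$.

**Proposition 3.** *In this example no single needle lowers the cost, whatever its value, insertion time and duration.*

*Proof.* A constant control applied for time $t$ moves the vehicle to

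$$\big(c\cos\tfrac\theta2,\ d+c\sin\tfrac\theta2,\ \theta\big),$$

where $\theta=\omega t$ and $c=(2\sigma/\omega)\sin(\theta/2)$, or $c=\sigma t$ if $\omega=0$. At such a point,

$$l-l(0,d,0)=5\big(c^2+2dc\sin\tfrac\theta2+100\,\theta^2\big)\ge5\big(|c|-10|\theta|\big)^2\ge0 .$$

The vehicle is at rest before and after the needle. Its running cost therefore never falls below the default value. ∎

This disproves the original claim. To meet the requirement in [1] that the running cost be globally bounded, replace $l$ by $\arctan l$. The proof is unaffected.

The example satisfies both (a) and (b), so two actions suffice. For the quadratic cost, $V=(T-t)\,l$, and (6) with $a=(0,1)$ and $b=(-d/2,-1)$ gives

$$J(u_\lambda)-J(v)=-\tfrac5{16}\,d^2(T-\tau)\lambda^2+o(\lambda^2).$$

In particular, the default control is not a local minimizer in the usual sense. Adopting the usual definition of a local optimizer would therefore not rescue the claim.

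With lengths in millimetres, these initial states lie inside the success tolerance used in [1]. The example does not conflict with the simulations reported there.

### B. Double Integrator: Drift Brackets Are Not Enough

Let $\dot x_1=x_2$ and $\dot x_2=u$, with $x(0)=(1,-1)$. The vectors $h=(0,1)$ and $[g,h]=(-1,0)$ span $\mathbb R^2$. Take

$$l=x_1^2+x_2^2,\qquad m=x_1^2+(x_1+x_2)^2,\qquad v(t)=e^{-t}.$$

The default trajectory is $x(t)=e^{-t}(1,-1)$, and $D_xJ=(2,\,2e^{-T}-2)\ne0$. Both costs are positive definite, so $x\equiv0$ is the only stationary curve, as Assumption 4 of [2] requires.

**Proposition 4.** *In this example no control of any form lowers the cost.*

*Proof.* Along every trajectory, $l=(x_1+x_2)^2-\frac{d}{dt}x_1^2$. Hence

$$J(u)=1+\int_0^T(x_1+x_2)^2\,dt+\big(x_1(T)+x_2(T)\big)^2\ge1=J(v).\qquad∎$$

Thus the condition $Dl\,h=0$ cannot be deleted from (b), however many actions are allowed.

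For a version with bounded vector fields and bounded running cost, take $\dot x_1=\tanh x_2$, $\dot x_2=u$, $x(0)=0$ and $v=0$, with $l=\tanh^2x_2-\tanh x_2$ and $m=x_1$. The span condition holds everywhere and $D_xJ=(1,-T)\neq0$. Nevertheless, $J(u)=\int_0^T\tanh^2x_2\,dt\ge0=J(v)$.

### C. Rest States: Condition (a) Is Necessary

At a rest state with independent control vectors, no condition on the dynamics weaker than (a) gives the conclusion of Theorem 1 for every cost.

**Proposition 5.** *Let $g,h$ be time-invariant and $C^2$, with $g(0)=0$ and $h(0)$ of rank $M$. Let $x(0)=0$ and $v=0$, and suppose that (a) fails at the origin. For every $U>0$ there are $C^2$ costs for which $x\equiv0$ is nonstationary, yet no control with $|u|\le U$ whose trajectory stays in the unit ball lowers $J$.*

*Proof.* Choose $p\ne0$ orthogonal to all $h_i(0)$ and $[h_i,h_j](0)$. Let $H=h(0)$, let $R$ be a left inverse of $H$, and let $C$ have columns $Dh_i(0)^Tp$. Orthogonality to the brackets says that $H^TC$ is symmetric. Therefore

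$$B=CR+R^TC^T-R^TH^TCR$$

is symmetric and satisfies $BH=C$.

Put $S(z)=p^Tz-\frac12z^TBz$. The $C^2$ function $DS\,h$ vanishes at the origin together with its derivative. So $|DS\,h|\le K|z|^2$ on the unit ball, for some $K$.

Take $m=S$ and $l=KU|z|^2-DS\,g$. The default trajectory is nonstationary because $Dm(0)=p^T\neq0$. For a control as in the statement, with trajectory $y$,

$$J(u)=\int_0^T\big(KU|y|^2+DS(y)\,h(y)\,u\big)\,dt\ge0=J(v).\qquad∎$$

## V. Conclusion

The single-action descent guarantee of [1], [2] fails for two independent reasons. One constant action need not exploit the brackets $[h_i,h_j]$, and the running cost can cancel the effect of the brackets $[g,h_i]$. With two consecutive actions and either condition (a) or (b), descent from every nonstationary trajectory follows from an exact identity and a linearization. The result concerns one decrease of the cost and makes no claim about closed-loop convergence.

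## References

[1] G. Mamakoukas, M. A. MacIver, and T. D. Murphey, "Feedback synthesis for controllable underactuated systems using sequential second order actions," arXiv:1709.01947, 2017.

[2] G. Mamakoukas, M. A. MacIver, and T. D. Murphey, "Feedback synthesis for underactuated systems using sequential second-order needle variations," arXiv:1804.09559, 2018.

[3] B. S. Goh, "Necessary conditions for singular extremals involving multiple control variables," *SIAM J. Control*, vol. 4, 1966.

[4] A. J. Krener, "The high order maximal principle and its application to singular extremals," *SIAM J. Control Optim.*, vol. 15, 1977.

[5] H. Frankowska and D. Tonon, "Pointwise second-order necessary optimality conditions for the Mayer problem with control constraints," *SIAM J. Control Optim.*, vol. 51, 2013.

[6] F. Angrisani and F. Rampazzo, "Higher order necessary conditions for optimal controls not ranging in the interior," arXiv:2505.00790, 2025.

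[7] D. H. Jacobson, "A new necessary condition of optimality for singular control problems," *SIAM J. Control*, vol. 7, 1969.

[8] R. Gabasov and F. M. Kirillova, "High order necessary conditions for optimality," *SIAM J. Control*, vol. 10, 1972.

[9] N. I. Pogodaev and M. V. Staritsyn, "Exact formulae for the increment of the objective functional and necessary optimality conditions, alternative to Pontryagin's maximum principle," *Sbornik: Mathematics*, vol. 215, no. 6, pp. 790–822, 2024.

[10] R. Chertovskih, N. Pogodaev, M. Staritsyn, and A. P. Aguiar, "Exact cost-increment formula for optimal control of semilinear evolution equations," arXiv:2603.16383, 2026.

[11] M. A. Müller and K. Worthmann, "Quadratic costs do not always work in MPC," *Automatica*, vol. 82, 2017.

[12] P. Hartman, *Ordinary Differential Equations*, 2nd ed. SIAM, 2002.
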